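\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{parskip,amssymb,amsmath,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HH}{\mathbf{H}}
\title{Counting hypergraphs with the same co-occurrence tensor via sums of powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The face-splitting product turns the incidence matrix of a hypergraph into a tensor of $k$-wise co-occurrence counts. We determine, up to logarithmic factors, how much information can be lost on the way. For fixed even $k$, the largest family of hypergraphs with $m$ edges that share an order $k$ tensor has $2^{m^{k/(k-1)+o(1)}}$ members, and order $k+1$ has the same exponent. The proof goes through a sharp bound on the dimension of the set of ways to write a form as a sum of $m$ real $k$th powers.
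\end{abstract}

Pairwise counts do not determine a hypergraph. With this in mind, \cite{Bischof} replaces the co-occurrence matrix $\cI^T\cI$ by the order $k$ tensor with unfolding $\cI^T\cI^{\bullet(k-1)}$, and proposes embeddings built from it. Such an embedding knows no more than the tensor does. So it is natural to ask how much the tensor forgets, and how much one more order recovers.

This note answers both questions in the worst case. Let $N_k(m)$ be the largest number of hypergraphs with $m$ edges, on a common node set of any size, that have the same order $k$ tensor. For fixed $k\ge2$ and $\kappa=2\lfloor k/2\rfloor$ we prove
\[
\Omega\!\left(\frac{m^{\kappa/(\kappa-1)}}{(\log m)^{1/(\kappa-1)}}\right)\le\log N_k(m)\le O\!\left(m^{\kappa/(\kappa-1)}\log^2m\right).
\]
The exponents for $k=2,3,4,5,6,7$ are therefore $2,2,\frac43,\frac43,\frac65,\frac65$. The lower bound is a short construction. The work is in the upper bound for $k\ge4$, which has to cover every tensor, however structured.

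The closest earlier work concerns particular tensors. Hadamard matrices are the solutions for one tensor of order two, and \cite{FJZ} improves the constant in the elementary bound $2^{O(m^2)}$ on their number. Orthogonal arrays of strength $k$ are the solutions for one tensor of order $k$, and \cite{KLP} counts them when the number of rows is at least a large power of the number of columns. For arbitrary tensors, the best argument I know from standard tools gives the exponent $1+2/\kappa$, which is $\frac32$ at order four (Remark \ref{easy}). Appendix \ref{A1} has a small example that may help in reading the definitions.

\section*{Acknowledgements}

Several ideas here are borrowed. Lemma \ref{pencil} goes back to \cite{Flanders}, and I learned its use for extracting linear subspaces from tangent spaces from work such as \cite{CM}. The second move in Lemma \ref{sing} is modeled on the classical linearity of the fibers of Gauss maps. Lemma \ref{fano}, with the idea of its proof, is a version of a theorem of \cite{BR}. Lemma \ref{grid} is Vitushkin's cube count, as in \cite{YC}. The passage from dimension to counting rests on \cite{GMT} and \cite{GGMT}, and conditioning until entropies stabilize is the usual correlation rounding device. Adding complements to gain an odd order is the foldover of design theory \cite{SZ}.

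\section{Tensors and sums of powers}

Throughout, $k$ is fixed, implied constants depend only on $k$, and logarithms are binary.

\begin{definition}
For an $m\times n$ matrix $Z$ with rows $\mathbf z_1,\dots,\mathbf z_m$, put
\[
\cC^k_Z=\sum_{i=1}^m\mathbf z_i^{\otimes k}.
\]
Its unfolding is $Z^TZ^{\bullet(k-1)}$, where the \emph{face-splitting power} $Z^{\bullet(k-1)}$ has rows $\mathbf z_i^{\otimes(k-1)}$. A \emph{level set} is the set of all real $m\times n$ matrices with a given value of $\cC^k_Z$.
\end{definition}

We multiply vectors in $\C^m$ coordinatewise and write $\langle v\rangle$ for the sum of the coordinates of $v$. For a subspace $W$, let $W^{(\nu)}$ be the span of the products of $\nu$ vectors of $W$, and let $W^K$ be the space of $m\times K$ matrices with columns in $W$. Knowing $\cC^k_Z$ is the same as knowing the form $\xi\mapsto\langle(Z\xi)^k\rangle$. In particular,
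\begin{equation}\label{change}
\cC^k_Z\text{ determines }\cC^k_{ZG}\text{ for every fixed matrix }G.
\end{equation}

Our aim in this section is to bound the dimension of a level set independently of $n$. We assume until the end of the section that $k$ is \emph{even}.

\begin{lemma}\label{pencil}
If $A,B$ are linear maps with $\operatorname{rank}(A+\epsilon B)\le\operatorname{rank}A$ for all small $\epsilon$, then $B(\ker A)\subseteq\operatorname{im}A$.
\end{lemma}

\begin{proof}
Let $Au_1,\dots,Au_r$ be a basis of $\operatorname{im}A$. If $Av=0$ and $Bv\notin\operatorname{im}A$, then for small $\epsilon\ne0$ the $r+1$ vectors $(A+\epsilon B)u_i$ and $(A+\epsilon B)v/\epsilon=Bv$ are independent.
\end{proof}

The next lemma says that a sum of few real even powers cannot be very singular.

\begin{lemma}\label{sing}
Let $R\subseteq\R^m$ be a subspace of dimension $h\ge1$, and let $V\subseteq\C^m$ be its complex span. Let $\rho$ be the codimension in $V$ of
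\[
\{x\in V:\langle x^{k-1}v\rangle=0\text{ for all }v\in V\}.
\]
Then $\rho\ge h^2/(36k^2m)$.
\end{lemma}

\begin{proof}
A nonzero real vector has $\langle x^k\rangle>0$, so $1\le\rho\le m$. For $2\le\nu\le k$, call a subspace $W\subseteq V$ \emph{$\nu$-singular} if the cone
\[
\Sigma_\nu(W)=\{x\in W:\langle x^{k-\nu+1}\pi\rangle=0\text{ for all }\pi\in W^{(\nu-1)}\}
\]
has dimension at least $\dim W-\rho$. Thus $V$ is $2$-singular. Every subspace of a $\nu$-singular space is $\nu$-singular, since intersecting a cone with a subspace does not increase its codimension.

Suppose $W$ is $k$-singular. Then $\Sigma_k(W)$ is a linear space on which $\langle x^k\rangle$ vanishes. It meets $R$ only in $0$, so its complex dimension is at most $h/2$. Hence
\begin{equation}\label{end}
\operatorname{codim}_VW+\rho\ge h/2.
\end{equation}
We will find such a $W$ of small codimension.

Let $W$ be $\nu$-singular with $\nu<k$, and let $S$ be the smooth locus of a component of $\Sigma_\nu(W)$ of largest dimension. For $\pi\in W^{(\nu-1)}$ define
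\[
e_\pi:S\to W^*,\qquad e_\pi(x)(w)=\langle x^{k-\nu}\pi w\rangle.
\]
The equations of $\Sigma_\nu(W)$ and their derivatives say that
\begin{equation}\label{conormal}
e_\pi(x)\text{ vanishes on }x\text{ and on }T_xS.
\end{equation}
Choose $x_0\in S$ and $\pi$ so that the rank $r$ of the differential $de_\pi$ at $x_0$ is as large as possible. Two moves are available.

\emph{First move: the space $T=T_{x_0}S$ is $\nu$-singular, has codimension at most $\rho$ in $W$, and satisfies $\dim T^{(\nu)}\le\dim W^{(\nu)}-r$.}

Only the last claim needs proof. Let $v_1,\dots,v_\nu$ be local tangent vector fields on $S$. By \eqref{conormal}, $\langle x^{k-\nu}v_1\cdots v_\nu\rangle$ is identically zero. Differentiate at $x_0$ in a direction $v\in T$. Since $\nu\ge2$, each term in which some $v_i$ is differentiated still has a tangent factor, and vanishes by \eqref{conormal}. What remains is
\[
\langle x_0^{k-\nu-1}v\,v_1\cdots v_\nu\rangle=0.
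\]
So the functionals $u\mapsto\langle x_0^{k-\nu-1}vu\rangle$ on $W^{(\nu)}$, for $v\in T$, vanish on $T^{(\nu)}$. They span at least $r$ dimensions, because substituting $u=\pi w$ gives $de_\pi(v)(w)/(k-\nu)$.

\emph{Second move: there is a $(\nu+1)$-singular space $W'$ of codimension at most $r+\rho$ in $W$.}

Near $x_0$ the map $e_\pi$ has constant rank. Its local fiber $F$ through $x_0$ is therefore a connected complex manifold of dimension $\dim S-r$, and $de_\pi$ has the same $r$-dimensional image $E'$ at all points of $F$. Put
\[
E=\{e_\sigma(x_0):\sigma\in W^{(\nu-1)}\}.
\]
By \eqref{conormal}, $\dim E\le\rho$. Let $W'\subseteq W$ be the annihilator of $E+E'$. Its codimension is between $r$ and $r+\rho$.

By the maximality of $r$, Lemma \ref{pencil} applies to $de_\pi+\epsilon\,de_\sigma=de_{\pi+\epsilon\sigma}$ at every $x\in F$, and gives $de_\sigma(T_xF)\subseteq E'$. Since $F$ is connected,
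\begin{equation}\label{drift}
e_\sigma(x)-e_\sigma(x_0)\in E'\qquad\text{for all }x\in F\text{ and all }\sigma.
\end{equation}
Let $x\in F$. For $v\in T_xS$ we have $de_\pi(v)(x)=(k-\nu)e_\pi(x)(v)=0$, so $E'$ annihilates $x$. By \eqref{drift} and \eqref{conormal}, so does $E$. Hence $F\subseteq W'$. By \eqref{drift} again, every $e_\sigma(x)$ vanishes on $W'$, so $F\subseteq\Sigma_{\nu+1}(W')$. Finally $\dim F\ge\dim W-\rho-r\ge\dim W'-\rho$, as required.

Now start from $W=V$ and $\nu=2$. Make the first move whenever $r>\sqrt{\rho m}$, and the second otherwise. Since $\dim W^{(\nu)}\le m$, the first move occurs at most $\sqrt{m/\rho}$ times for each $\nu$. So each value of $\nu$ costs codimension at most $2\sqrt{\rho m}+\rho\le3\sqrt{\rho m}$. When we reach $\nu=k$, \eqref{end} gives $h/2\le3k\sqrt{\rho m}$.
\end{proof}

We will twice use the following standard fact, which comes from intersecting the projective closure of a variety with the hyperplane at infinity.

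\begin{quote}
$(*)$ Over $\C$, the common zero set of polynomials of degree at most $d$, with $d\ge1$, has dimension at most that of the common zero set of their degree $d$ parts.
\end{quote}

\begin{lemma}\label{fano}
With $V$ and $\rho$ as in Lemma \ref{sing}, let $K\ge1$ satisfy $2K^{k-1}\le\rho$. Then $\mathcal W=\{Y\in V^K:\cC^k_Y=0\}$ has codimension $\binom{K+k-1}{k}\ge K^k/k!$ in $V^K$.
\end{lemma}

\begin{proof}
Let $N\le K^{k-1}$ be the number of monomials of degree $k-1$ in $K$ variables. Call a nonzero form $q$ of degree $k-1$ a \emph{relation} for $Y=(y_1,\dots,y_K)$ if $\langle q(y_1,\dots,y_K)v\rangle=0$ for all $v\in V$.

If $Y$ has no relation, then $v\mapsto\langle v(Y\xi)^{k-1}\rangle$ maps $V$ onto the forms of degree $k-1$ in $\xi$. The differential of $Y\mapsto\langle(Y\xi)^k\rangle$, namely
\[
\dot Y\mapsto k\sum_a\xi_a\langle\dot y_a(Y\xi)^{k-1}\rangle,
\]
is then onto the forms of degree $k$. So it suffices to find a point without a relation on every irreducible component of $\mathcal W$.

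Suppose that some component has no such point. It is stable under the connected group $GL_K(\C)$, and a generic change of basis makes the coefficient of $y_K^{k-1}$ in a given relation nonzero. So the points with a relation that is monic in $y_K$ form a dense constructible subset of the component. This subset contains a nonempty open subset $O$ of $\mathcal W$.

Fix the first $K-1$ columns of a point of $O$, and consider the last columns $y$ that complete them to a point of $O$. Only $N$ of the equations of $\mathcal W$ involve $y$, so these $y$ form a set of dimension at least $h-N$. On the other hand, for each monic $q$ the equations $\langle q(y_1,\dots,y_{K-1},y)v\rangle=0$ have degree $k-1$ parts $\langle y^{k-1}v\rangle$. By $(*)$ their solution set has dimension at most $h-\rho$. The monic forms depend on $N-1$ parameters, so $h-N\le h-\rho+N-1$. This contradicts $2N\le\rho$.
\end{proof}

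\begin{theorem}\label{dim}
For even $k$ and every $n$, each level set in $\R^{m\times n}$ has dimension $O(m^{k/(k-1)})$. This order is attained.
\end{theorem}

\begin{proof}
For the last claim take $n=\lfloor(m/2)^{1/(k-1)}\rfloor$. There are at most $n^k$ equations, so the level set through a point where $Z\mapsto\cC^k_Z$ has maximal rank has dimension at least $mn-n^k\ge mn/2$.

For the upper bound, let $\mathcal N$ be a smooth manifold of full dimension in a level set. For $Z\in\mathcal N$ and $G\in GL_n(\R)$, let $d_s(Z,G)$ be the rank of the map that sends $\phi\in T_Z\mathcal N$ to the first $s$ columns of $\phi G$. Choose $(Z,G)$ maximizing $\sum_sd_s$. Ranks are lower semicontinuous, so every $d_s$ is constant near $(Z,G)$. By \eqref{change} we may replace $\mathcal N$ by $\mathcal NG$ and assume that $G$ is the identity. Put $h_s=d_s-d_{s-1}$, so that
\[
0\le h_s\le m,\qquad\dim\mathcal N=h_1+\dots+h_n.
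\]

Fix $1\le s<n$. We first show that once $s$ columns are frozen, the others move in a fixed linear space. Near $Z$, the projection $p$ of $\mathcal N$ to the first $s$ columns has constant rank. Its local fiber $F$ through $Z$ is a connected manifold, along which $dp$ has a constant image $P\subseteq\R^{m\times s}$. Put
\[
R=\{v\in\R^m:v\alpha^T\in P\text{ for all }\alpha\in\R^s\}.
\]
The elements of $P$ whose first $s-1$ columns vanish form a space of dimension $h_s$, so $\dim R\le h_s$.

For any $n\times s$ matrix $\Gamma$, the rank of $\phi\mapsto dp(\phi)+\epsilon\phi\Gamma$ is $d_s$ for small $\epsilon$, at every point of $F$. By Lemma \ref{pencil}, $\phi\Gamma\in P$ whenever $\phi$ is tangent to $F$. Letting $\Gamma$ range over the matrices with one nonzero row shows that every column of $\phi$ lies in $R$. Thus $F\subseteq Z+R^n$.

Let $1\le K\le n-s$, and let $Y_0$ consist of columns $s+1,\dots,s+K$ of $Z$. The projection of $F$ to these columns has constant rank $h_{s+1}+\dots+h_{s+K}$, and its image lies in
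\begin{equation}\label{slice}
\{Y\in Y_0+R^K:\cC^k_Y=\cC^k_{Y_0}\}.
\end{equation}
For $K=1$ and $R\ne0$ this is the zero set of a nonconstant polynomial on $Y_0+R$. It follows that $h_{s+1}\le\dim R\le h_s$, and that the sequence $h_s$ decreases strictly until it reaches zero.

Now suppose that $K^{k-1}\le h_{s+1}^2/(72k^2m)$. Real dimension is at most complex dimension, so by $(*)$ and Lemmas \ref{sing} and \ref{fano}, the set \eqref{slice} has dimension at most $Kh_s-K^k/k!$. It also has dimension at least $Kh_{s+K}$. Therefore
\begin{equation}\label{drop}
h_s-h_{s+K}\ge K^{k-1}/k!.
\end{equation}

It remains to add up the $h_s$. The nonzero terms below $H_0=9k\sqrt m$ are distinct integers, and sum to $O(m)$. For $H=2^iH_0\le m$ put
\[
K=\left\lfloor\left(\frac{H^2}{72k^2m}\right)^{1/(k-1)}\right\rfloor\ge1.
\]
By \eqref{drop}, the sequence drops by $\Omega(H^2/m)$ in every $K$ steps that it spends in $[H,2H)$. So it has $O(Km/H)$ terms in that interval, and their sum is $O(Km)=O\big(m(H^2/m)^{1/(k-1)}\big)$. Summing this geometric series over $H\le m$ gives $O(m^{k/(k-1)})$.
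\end{proof}

\section{Hypergraphs and Entropy}

\begin{definition}
A \emph{hypergraph} with $m$ edges is a multiset of $m$ subsets of a finite node set. Ordering the edges gives a binary \emph{incidence matrix} $\cI$ with $m$ rows, and $\cC^k_\cI$ is the \emph{co-occurrence tensor} of order $k$. Its entry at $(x_1,\dots,x_k)$ counts the edges that contain $\{x_1,\dots,x_k\}$. Indices may repeat, so it includes the tensors of all lower orders.
\end{definition}

Theorem \ref{dim} does not yet count hypergraphs, because a set of small dimension can have many binary points. Dimension does control the number of points in a large grid, at a price that is exponential in the ambient dimension.

\begin{lemma}\label{grid}
Let $\mathcal V\subseteq\R^N$ be a common zero set of polynomials of degree at most $k$, with $\dim\mathcal V\le D$. Then $\mathcal V$ has at most $(6k)^N(L+1)^D$ points in $\{0,\dots,L-1\}^N$.
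\end{lemma}

\begin{proof}
Cut space by the hyperplanes $x_i=a+\theta_i$, where $a=-1,\dots,L-1$ and $\theta\in(0,1)^N$. Each grid point gets its own closed unit cube. The projection of $\mathcal V$ to more than $D$ coordinates has measure zero, so we can choose $\theta$ such that $\mathcal V$ misses all flats of this arrangement of codimension greater than $D$.

In each cube that meets $\mathcal V$, take a face of least dimension that meets $\mathcal V$. Its relative boundary misses $\mathcal V$. So its relative interior contains a whole connected component of the intersection of $\mathcal V$ with the flat spanned by the face. By \cite{Milnor}, a real zero set of polynomials of degree at most $k$ in at most $N$ variables has at most $(2k)^N$ components. There are $\binom Ni(L+1)^i$ flats of codimension $i$, and a face of codimension $i$ lies in at most $2^i$ cubes. The number of cubes that meet $\mathcal V$ is thus at most
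\[
\sum_{i\le D}2^i\binom Ni(L+1)^i(2k)^N\le(6k)^N(L+1)^D.
\]
\end{proof}

We will apply this to integer combinations of the columns of a random incidence matrix. To afford the factor $(6k)^N$ we must confine these combinations to a small subspace, and additive combinatorics supplies one.

All random variables below take finitely many values. We write $\HH$ for entropy and $\mathbf I$ for mutual information.

\begin{definition}
The \emph{entropic Ruzsa distance} of $\mathbb Z^m$-valued random variables is
\[
d(A,B)=\HH(A'-B')-\tfrac12\HH(A)-\tfrac12\HH(B),
\]
where $A'$ and $B'$ are independent copies of $A$ and $B$.
\end{definition}

Since $\HH(A'-B')\ge\max(\HH(A),\HH(B))$, we have $|\HH(A)-\HH(B)|\le2d(A,B)$. We quote four results, in which the implied constants are absolute.

\begin{enumerate}
\item[(a)] For any $A,B$, with $\delta=d(A,B)+1$, there is a finite nonempty set $S$ with $|S-S|\le2^{O(\delta)}|S|$ and $d(U_S,A)=O(\delta)$, where $U_S$ is uniform on $S$ \cite[Proposition 1.2]{GMT}.
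\item[(b)] Applying a homomorphism to both variables does not increase $d$ \cite[Proposition 1.4]{GMT}.
\item[(c)] If $S\subset\mathbb Z^m$ is finite and $|S+S|\le2^\delta|S|$, then some $S'\subseteq S$ with $|S'|\ge2^{-O(\delta)}|S|$ has affine dimension $O(\delta)$ \cite[Theorem 1.3]{GGMT}. This is the weak polynomial Freiman--Ruzsa theorem.
\item[(d)] For jointly distributed $A,B$, the distance between the conditional laws of $A$ and of $B$ given $A+B$ is on average at most
\[
3\mathbf I(A;B)+2\HH(A+B)-\HH(A)-\HH(B).
\]
This is Tao's entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma A.2]{GGMT}.
\end{enumerate}

\begin{lemma}\label{pfr}
For any $A,B$ there is a subspace $R\subseteq\R^m$ with
\[
\dim R+\HH(A\bmod R)=O(d(A,B)+1).
\]
\end{lemma}

\begin{proof}
Take $\delta$ and $S$ from (a). The Pl\"unnecke--Ruzsa inequality gives $|S+S|\le2^{O(\delta)}|S|$. Take $S'$ from (c), and let $R$ be the span of $S'-S'$. Points $s\in S$ in different cosets of $R$ give disjoint subsets $s+S'$ of $S+S$, so $S$ meets at most $2^{O(\delta)}$ cosets. By (b),
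\[
\HH(A\bmod R)\le\HH(U_S\bmod R)+2d(U_S,A)=O(\delta).
\]
\end{proof}

For even $k$, let $D=O(m^{k/(k-1)})$ be the bound of Theorem \ref{dim}.

\begin{lemma}\label{plateau}
For even $k$ there is an integer $M=M(k)\ge3$ with the following property. Put $\epsilon=1/M$ and let $g,t\ge M$. Let $Y=(Y_1,\dots,Y_t)$ be a random $m\times t$ matrix with entries in $\{0,\dots,L-1\}$ and with $\cC^k_Y$ constant. Suppose that a random variable $\cZ$ satisfies, for all $a\ne b$,
\begin{gather*}
\HH(Y_a\mid\cZ)\le g,\qquad\HH(Y_a+Y_b\mid\cZ)\le(1+\epsilon)g,\\
\HH(Y_a\mid\cZ,Y_1,\dots,Y_{a-1})\ge(1-\epsilon)g.
\end{gather*}
Then $gt\le2D\log(L+1)$.
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $M$. By the chain rule, any $i$ of the columns have joint entropy at least $i(1-\epsilon)g$ given $\cZ$. In particular $\mathbf I(Y_1;Y_2\mid\cZ)\le2\epsilon g$.

Put $\cZ'=(\cZ,Y_1+Y_2)$. Applying (d) for each value of $\cZ$, we find that the conditional laws of $Y_1$ and $Y_2$ given $\cZ'$ are at average distance at most $10\epsilon g$. Lemma \ref{pfr} gives a subspace $R$ for each value of $\cZ'$. Write a bar for reduction modulo $R$, and $\HH'$ for entropy conditional on $\cZ'$. Since $\epsilon g\ge1$,
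\[
\mathbb E\dim R+\HH'(\bar Y_1)=O(\epsilon g).
\]

The same subspace serves for every column. Clearly $\HH'(\bar Y_2)=\HH'(\bar Y_1)$. For $a\ge3$,
\[
\HH'(Y_1\mid Y_a)=\HH(Y_1,Y_2,Y_a\mid\cZ)-\HH(Y_1+Y_2,Y_a\mid\cZ)\ge(1-4\epsilon)g,
\]
and therefore
\begin{align*}
(1+\epsilon)g\ge\HH'(Y_1+Y_a)
&\ge\HH'(\bar Y_1+\bar Y_a)+\HH'(Y_1\mid\bar Y_1,Y_a)\\
&\ge\HH'(\bar Y_a)-2\HH'(\bar Y_1)+(1-4\epsilon)g.
\end{align*}
So $\HH'(\bar Y_a)=O(\epsilon g)$ for all $a$.

Given $\cZ'$ and all the $\bar Y_a$, the matrix $Y$ lies in a known translate of $R^t$. This affine space is parametrized by $t\dim R$ of the matrix entries. By Theorem \ref{dim}, the prescribed value of $\cC^k_Y$ cuts out a subset of dimension at most $D$. Lemma \ref{grid} now gives
\begin{align*}
(1-\epsilon)gt\le\HH(Y\mid\cZ)
&\le\HH(Y_1+Y_2\mid\cZ)+\sum_a\HH'(\bar Y_a)\\
&\qquad+t\log(6k)\,\mathbb E\dim R+D\log(L+1)\\
&\le O(\epsilon gt)+D\log(L+1),
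\end{align*}
where the last step uses $\epsilon t\ge1$. The claim follows if $M$ is large enough.
\end{proof}

\begin{theorem}\label{main}
Fix $k\ge2$ and put $\kappa=2\lfloor k/2\rfloor$.
\begin{enumerate}
\item For $m\ge2$ and any $n$, at most $2^{O(m^{\kappa/(\kappa-1)}\log^2m)}$ binary $m\times n$ matrices have a given co-occurrence tensor of order $k$.
\item For all large $m$, there are $2^{\Omega(m^{\kappa/(\kappa-1)}/(\log m)^{1/(\kappa-1)})}$ pairwise non-isomorphic hypergraphs with $m$ edges and the same co-occurrence tensor of order $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} The tensor includes the lower orders, so we may assume $k=\kappa$. It also includes $\cI^T\cI$, which has the same kernel as $\cI$. All solutions therefore satisfy the same linear relations among their columns. Keeping only a basis of the columns, we may assume $n\le m$.

Let $X$ be a uniformly random solution. We must bound $\HH(X)$. Take $M$ and $\epsilon$ from Lemma \ref{plateau}, and put
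\[
\mathcal B=\{0,\dots,(m+1)^M-1\}^n,\qquad L=(m+1)^{M+1}.
\]
For $c\in\mathcal B$ the entries of $Xc$ lie in $\{0,\dots,L-1\}$.

We reveal $X$ in rounds, writing $\cZ_s$ for everything revealed in the first $s$ rounds. In round $s$, choose $c_s\in\mathcal B$ to maximize
\[
g_s=\HH(Xc_s\mid\cZ_{s-1}),
\]
and reveal $Xc_s$. Then, for $l=1,\dots,M$, choose $b_l\in\{0,1\}^n$ to maximize the entropy of $Xb_l$ given everything revealed so far, and reveal $Xb_l$. These conditional entropies are averages, so the chosen vectors are not random.

The vectors $Xb_l$ are the base $m+1$ digits of $Xc$, where $c=\sum_l(m+1)^{l-1}b_l\in\mathcal B$. Together they therefore add at most $g_s$ to the entropy revealed. So the whole round adds at most $2g_s$, and some $Xb_l$ adds at most $\epsilon g_s$. By the choice of that $b_l$,
\begin{equation}\label{binary}
\HH(Xb\mid\cZ_s)\le\epsilon g_s\qquad\text{for all }b\in\{0,1\}^n.
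\end{equation}
The sequence $g_s$ is nonincreasing, and $g_1\le m\log L=O(m\log m)$. If $g_s>0$, then $c_s$ is outside the span of $c_1,\dots,c_{s-1}$. Thus $g_{n+1}=0$, which means that $\cZ_n$ determines $X$. Hence
\[
\HH(X)\le2(g_1+\dots+g_n).
\]

The terms below $M$ sum to $O(m)$. Split the others into $O(\log m)$ runs $g_s,\dots,g_{s+t}$ with $g_{s+t}\ge(1-\epsilon)g_s$. A run with $t<M$ sums to $O(m\log m)$. For a run with $t\ge M$, we apply Lemma \ref{plateau} with
\[
g=g_s,\qquad\cZ=\cZ_s,\qquad Y_a=Xc_{s+a}.
\]
The tensor $\cC^k_Y$ is constant by \eqref{change}. Every $c\in\mathcal B$ has $\HH(Xc\mid\cZ_s)\le g$. The sum of two elements of $\mathcal B$ has the form $c+(m+1)^Mb$ with $c\in\mathcal B$ and $b$ binary, so \eqref{binary} gives the hypothesis on sums of columns. Finally,
\[
\HH(Y_a\mid\cZ_s,Y_1,\dots,Y_{a-1})\ge\HH(Y_a\mid\cZ_{s+a-1})=g_{s+a}\ge(1-\epsilon)g.
\]
So the run sums to at most $(t+1)g=O(D\log m)$. Adding over the runs gives $\HH(X)=O(m^{k/(k-1)}\log^2m)$.

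\emph{Lower bound.} Put
\[
\mu=\lfloor m/2\rfloor,\qquad n=\left\lfloor\left(\frac{\mu}{2\log(m+1)}\right)^{1/(\kappa-1)}\right\rfloor.
\]
The $2^{\mu n}$ binary $\mu\times n$ matrices have at most $(m+1)^{n^\kappa}\le2^{\mu n/2}$ different tensors of order $\kappa$. So at least $2^{\mu n/2}$ of them share one. To each of these append the complement of every row, and also a row of ones if $m$ is odd.

For a set $J$ of at most $\kappa+1$ nodes, a row $\mathbf s$ and its complement contribute
\[
\prod_{x\in J}s_x+\prod_{x\in J}(1-s_x)
\]
to the count of $J$. This polynomial has degree at most $\kappa$, since its leading terms cancel when $|J|$ is the odd number $\kappa+1$. Its sum over the $\mu$ original rows is thus determined by their tensor of order $\kappa$. So the enlarged matrices share their tensor of order $\kappa+1\ge k$. Each isomorphism class accounts for at most $m!\,n!=2^{O(m\log m)}$ of them, and $m\log m=o(\mu n)$.
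\end{proof}

Some consequences and comparisons:

\begin{remark}
Any embedding computed from the co-occurrence tensors of order at most $k$, including one that passes through their mutual information values, receives the same input from all the hypergraphs in part 2. For the order three embeddings of \cite{Bischof}, $m^{2-o(1)}$ bits can be lost, just as for pairwise counts. Order four is the first to lower the exponent.
\end{remark}

\begin{remark}\label{easy}
Here is the simpler bound mentioned in the opening. As above we may take $n\le m$. The tensor and $m$ determine $\sum_ip(\mathbf s_i)^2$, summed over the edges, for every polynomial $p$ of degree at most $\kappa/2$. So they determine which of these polynomials vanish on all edges. On the set of common binary zeros of the vanishing ones, the polynomials of degree at most $\kappa/2$ span at most $m$ dimensions. That set can therefore shatter only $O(m^{2/\kappa})$ nodes, and by the Sauer--Shelah lemma it has $m^{O(m^{2/\kappa})}$ points. Choosing $m$ of them gives $\log N_k(m)=O(m^{1+2/\kappa}\log m)$. Theorem \ref{main} improves the exponent for every $k\ge4$.
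\end{remark}

\begin{remark}
Given $m$ and the tensor, one can list all incidence matrices in time $2^{O(m^{\kappa/(\kappa-1)}\log^2m)}n^{O(1)}$. Add one node at a time, try all $2^m$ columns, and keep the partial matrices that match the tensor so far. Part 1 bounds the length of every intermediate list. By part 2, the size of the output makes the exponent $\kappa/(\kappa-1)$ optimal.
\end{remark}

\begin{remark}
Binary orthogonal arrays of strength $k$ with $m$ rows and $n$ columns all have the same tensor of order $k$. So there are at most $2^{O(m^{4/3}\log^2m)}$ of strength four, even when $n$ is of order $\sqrt m$ and the array has about $m^{3/2}$ entries.
\end{remark}

The bounds on $\log N_k(m)$ differ by a factor of $(\log m)^{2+1/(\kappa-1)}$, which this note does not remove.

\appendix

\section{Examples}\label{A1}

Take the three-sentence corpus from the appendix of \cite{Bischof}, with columns for the words \emph{I, like, math, you}, and add the one-word sentence \emph{like}. This gives the matrix $\cI$ below. The matrix $\mathcal J$ describes a second corpus:
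\[
\cI=\begin{bmatrix}1&1&1&0\\0&1&1&1\\1&1&0&1\\0&1&0&0\end{bmatrix},\qquad
\mathcal J=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&1&0&1\\1&1&1&1\end{bmatrix}.
\]
They have no edge in common, and yet
\[
\cI^T\cI=\mathcal J^T\mathcal J=\begin{bmatrix}2&2&1&1\\2&4&2&2\\1&2&2&1\\1&2&1&2\end{bmatrix}.
\]
Order three tells them apart, since the triple \emph{I, math, you} occurs once in $\mathcal J$ and never in $\cI$.

Now append the complement of every row, as in the proof of the lower bound. The first corpus becomes the eight subsets of odd size, and the second becomes the eight subsets of even size. In both, every word occurs four times, every pair twice, and every triple once. After doubling the number of edges, we need order four to tell them apart.

\end{document}
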